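# The Query Complexity of Learning Quantum Circuits by Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Kun and Reyzin (2015), in which a circuit of $k$ three-qubit gates on $n$ qubits is learned to behavioral error $\varepsilon$ by intervening on its gates. With function injection queries, the query complexity is $\Theta(k)$ if the exact state vector is returned and $\Theta(k^2/\varepsilon^2)$ if the output is measured. The earlier bounds were $O(k\log k+kn)$ and $\mathrm{poly}(k/\varepsilon)$. We also answer their open problem on value injection queries. The complexity is $\Theta(k)$ if the entire state vector, including the displaced qubits, is returned. It is $2^{\Theta(k)}/\varepsilon^2$ if the output is measured and $n\ge 3k$, even for circuits of depth six. All bounds count queries and place no limit on running time.

## 1. Introduction

A value injection query (VIQ) overrides some wires of a hidden circuit and reports the resulting output. Such queries suffice to learn Boolean circuits of constant fan-in and logarithmic depth in polynomial time, whether the gates are deterministic (Angluin et al., 2009b) or probabilistic (Angluin et al., 2009a). Kun and Reyzin (2015) carried the model over to quantum circuits, together with function injection queries (FIQs), which replace whole gates. They gave an exact learner using $O(k\log k+kn)$ unmeasured FIQs. For measured FIQs they sketched a $\mathrm{poly}(k/\varepsilon)$ learner that estimates each gate separately to accuracy $\varepsilon/k$, an approach that costs on the order of $k^3/\varepsilon^2$ queries. They left both VIQ variants open, and we know of no later published bounds in their model. Here we find the optimal order for both kinds of FIQ and answer both VIQ questions.

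Related work uses other forms of access. With black-box access to the whole unitary, learning in diamond distance is efficient at constant depth and takes exponentially many queries in general (Huang et al., 2024; Zhao et al., 2024). These algorithms prepare and measure states in several bases, and the lower bounds do not allow interventions inside the circuit. Gate set tomography (Nielsen et al., 2021) arranges and repeats gates freely, and Flammia (2021) estimates the Pauli noise on many Clifford gates at once. In our setting each gate is an arbitrary unitary that occurs once, in a position the learner cannot change.

### Model

A *circuit* $C$ has $n$ qubits and $k$ gates, labeled $1,\dots,k$ and applied in a hidden order. Gate $j$ applies a matrix $A_j\in U(8)$ to an ordered triple of distinct qubits, its *legs*. The gates cut the line of each qubit into *wires*. The first is an *input wire*, the last is an *output wire*, and both are called *terminal*. The *wiring* consists of the legs of each gate and the order of the gates on each qubit. We write $e_x$ for standard basis vectors, $I,X,Y,Z$ for the Pauli matrices, and $H$ for the Hadamard matrix.

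A query specifies an input $e_x$, $x\in\{0,1\}^n$, and a set $S$ of gates. An *FIQ* replaces $A_j$ by a chosen unitary for each $j\in S$. A *VIQ* swaps the three outputs of each $j\in S$ with three fresh qubits in a chosen basis state. A *measured* query returns a standard basis measurement of the $n$ original qubits. An *unmeasured* query returns the entire final state vector exactly. For a VIQ this is a vector on $n+3|S|$ qubits, with the extra registers indexed by $S$.

Two circuits are *$\varepsilon$-equivalent* if on every measured query of the given type their response distributions are within $\varepsilon$ in $\ell_1$ norm. For unmeasured queries, equivalence means identical responses. A learner knows $n$ and $k$ and must output a circuit equivalent to the target with probability at least $2/3$. It may follow any measurable, adaptive, randomized strategy, and we count its queries in the worst case.

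| | measured | unmeasured |
|---|---|---|
| FIQ | $\Theta(k^2/\varepsilon^2)$ (was $\mathrm{poly}(k/\varepsilon)$) | $\Theta(k)$ (was $O(k\log k+kn)$) |
| VIQ | $2^{\Theta(k)}/\varepsilon^2$ for $n\ge3k$ (was open) | $\Theta(k)$ (was open) |

Table 1: The bounds of Theorem 1, compared with Kun and Reyzin (2015).

**Theorem 1** *Let $n,k\ge3$ and $0<\varepsilon\le1/32$. With absolute implied constants, the query complexity of learning quantum circuits is*

*(a) $\Theta(k)$ with unmeasured FIQs;*

*(b) $\Theta(k^2/\varepsilon^2)$ with measured FIQs;*

*(c) $\Theta(k)$ with unmeasured VIQs;*

*(d) at most $2^{O(k)}/\varepsilon^2$ with measured VIQs. If $k\ge7$ and $n\ge3k$, it is at least $2^{\lfloor k/7\rfloor}/(81\varepsilon^2)$, even for circuits of depth six with known wiring.*

The learner in (b) has a very large constant and simulates its hypothesis classically, which may take exponential time. We do not know whether its query bound is attainable in polynomial time. We also do not determine the base of the exponential in (d).

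## 2. Results

Section 2.1 proves parts (a) and (c). Section 2.2 gives our main algorithm, and Section 2.3 shows that it is optimal, which proves (b). Section 2.4 proves (d).

### 2.1. Learning quantum circuits with unmeasured queries

**Proposition 2** *The wiring and all gate matrices can be recovered exactly with $11k$ unmeasured FIQs.*

**Proof** Let $\omega=e^{2\pi i/k}$. For each leg of each gate $j$, use input $0^n$, inject $X$ on that leg at $j$, and inject $\mathrm{diag}(1,\omega)^{\otimes3}$ at all other gates. The response is $\omega^t$ times a basis vector with a single 1. The position of the 1 is the qubit of that leg, and $t\le k-1$ is the number of later gates on this qubit. These $3k$ queries therefore give the wiring. As in Kun and Reyzin (2015), each column of $A_j$ is then read with one query that injects the identity at all other gates. ■

**Proposition 3** *There is a deterministic learner using at most $10k+1$ unmeasured VIQs.*

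**Proof** Every query will have $S=\{1,\dots,k\}$. We then choose the bit at the *source* of every wire, which is either a circuit input or a gate output. The response is a tensor product of $n$ output bits and of the vectors $A_je_{u_j}$, where $u_j$ lists the bits entering gate $j$. Flipping one source changes exactly one factor to an orthogonal vector. This reveals which gate or circuit output the source feeds.

Query the all-zero assignment, and then flip each of the $3k$ gate outputs by itself. The circuit outputs that change identify the at most $3k$ qubits touched by gates. Flip each of their inputs by itself. We now know the destination of every source. Finally, for each gate, query the four assignments of weight at least two to its three sources, with zeros elsewhere. Output any circuit $C'$ consistent with all the responses.

Sources have the same destinations in $C$ and $C'$. List the three sources of each gate in a fixed order, and let $\tilde A_j,\tilde A'_j$ be the two matrices of gate $j$ with their columns indexed accordingly. The all-zero query gives $\tilde A'_je_{000}=\lambda_j\tilde A_je_{000}$ for phases with $\prod_j\lambda_j=1$. The query placing $u$ on the sources of $j$ then gives $\tilde A'_je_u=\lambda_j\tilde A_je_u$. Hence $\tilde A'_j=\lambda_j\tilde A_j$.

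Each amplitude in the response to any VIQ is a sum of products containing one entry of each $\tilde A_j$. Which entries occur depends only on the query and the destinations. The phases cancel, so $C'$ is equivalent to $C$. ■

**Proposition 4** *Learning with unmeasured FIQs, or with unmeasured VIQs, requires at least $(k-1)/16$ queries.*

**Proof** Place all gates on qubits $1,2,3$, in the order of their labels. Gate 1 applies $H$ to qubit 1, and gate $j\ge2$ applies $\mathrm{diag}(1,e^{i\theta_j})$ to it, where $\theta\in(0,1)^{k-1}$.

On input $0^n$, consider the FIQ that replaces all gates after $j$ by the identity, or a VIQ with $S=\{j\}$. Either response has two nonzero amplitudes, with ratio $e^{i(\theta_2+\dots+\theta_j)}$. So distinct $\theta$ give inequivalent circuits. Moreover, the response to any fixed query is analytic in $\theta$ and stays in a fixed subspace of real dimension at most 16. Indeed, an FIQ changes only three qubits, and a VIQ returns a combination of two fixed basis vectors.

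We claim that a deterministic $N$-query learner succeeds only on a null subset of any connected analytic submanifold $M\subseteq(0,1)^{k-1}$ with $\dim M>16N$. For $N=0$ it succeeds on at most one point. For $N>0$, its first response is an analytic map $M\to\mathbb R^{16}$, which attains its maximum rank on an open set of full measure. By the constant rank theorem, this set is covered by countably many coordinate boxes in which the response depends on at most 16 coordinates. Fixing those coordinates gives a connected analytic submanifold of dimension greater than $16(N-1)$ on which the first response is constant. Induction and Fubini's theorem prove the claim.

Averaging over random seeds shows that a learner with $16N<k-1$ succeeds with probability zero on a uniformly random $\theta$. ■

### 2.2. Learning quantum circuits with measured FIQs

**Proposition 5** *There is a learner using $O(k^2/\varepsilon^2)$ measured FIQs.*

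To reach this bound, we make a single response inform us about a constant fraction of the gates. Each of these gates is then seen only through the other unknown gates. We arrange that the rest of the circuit merely multiplies the coefficients of a gate by one scalar, which can be measured separately. A rough hypothesis keeps this scalar away from zero, and so yields a better hypothesis.

First we learn the wiring, using input $0^n$ and injecting the identity at every gate not mentioned. Injecting $X$ on one leg reveals its qubit. If gates $j$ and $l$ share a qubit $q$, inject $X$ on $q$ at $l$, and at $j$ inject a CNOT from $q$ to another leg $q'$. Output bit $q'$ is 1 exactly when $l$ precedes $j$. This takes $O(k^2)$ queries. From now on all hypotheses have the correct wiring.

Let $\mathcal P=\{I,X,Y,Z\}^{\otimes3}$ and $\mathbf 1=I^{\otimes 3}$. For $P,P'\in\mathcal P$ put
$$T_{P,P'}(\rho)=\tfrac18\operatorname{tr}(P\rho)\,P',\qquad r_A(P,P')=\tfrac18\operatorname{tr}(P'APA^\dagger)\in[-1,1],$$
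so that $A\rho A^\dagger=\sum_{P,P'} r_A(P,P')\,T_{P,P'}(\rho)$. For a bit $u$ let $\alpha_u(I)=1$, $\alpha_u(Z)=(-1)^u$ and $\alpha_u(X)=\alpha_u(Y)=0$. Expanding every gate gives the standard Pauli path formula (see, e.g., Aharonov et al., 2023):
$$\Pr[y\mid x]=2^{-n}\sum_{\lambda}\ \prod_{i=1}^n\alpha_{x_i}(\lambda_i^{\rm in})\,\alpha_{y_i}(\lambda_i^{\rm out})\ \prod_{j=1}^k r_{B_j}(\lambda|_j).\tag{1}$$
Here $\lambda$ ranges over labelings of the wires by $I,X,Y,Z$, and $\lambda_i^{\rm in},\lambda_i^{\rm out}$ label the terminal wires of qubit $i$. The matrix $B_j$ is the one in effect at gate $j$, and $\lambda|_j$ is the pair of strings entering and leaving that gate. The formula holds equally for nonunitary channels, with their coefficients in the basis $T_{P,P'}$.

A pair $\pi=(P,P')$ labels the six wires of a gate. Call it *visible* at gate $j$ if $P,P'\ne\mathbf 1$ and every terminal wire of $j$ receives $I$ or $Z$. Each gate has between 1 and $63^2$ visible pairs. For a hypothesis $\hat C$ with matrices $\hat A_j$, define
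$$d_j=\sum_{\pi\text{ visible at }j}|r_{A_j}(\pi)-r_{\hat A_j}(\pi)|,\qquad d(C,\hat C)=\sum_jd_j.$$

**Lemma 6** *On an FIQ that replaces the gates in $S$, the response distributions of $C$ and $\hat C$ are within $\sum_{j\notin S}d_j$ in $\ell_1$ norm.*

**Proof** Dephasing a terminal wire in the standard basis does not affect the response. After we dephase its terminal wires, gate $j$ becomes the channel $T_{\mathbf 1,\mathbf 1}+\sum_{\pi\text{ visible}}r_{A_j}(\pi)T_\pi$. Each $T_\pi\otimes\mathrm{id}$ maps states to operators of trace norm at most 1. So exchanging this channel for its counterpart in $\hat C$ moves any state by at most $d_j$ in trace norm. Later channels and the measurement cannot increase that distance. Exchange the gates outside $S$ one at a time. ■

The next inequality is known (see Tran et al., 2016, Appendix D). We include their short argument.

**Lemma 7** *Every $\psi\in(\mathbb C^2)^{\otimes t}$ satisfies $\sum_{b\in\{X,Y,Z\}^{\otimes t}}|\langle\psi,b\psi\rangle|\ge\|\psi\|^2$.*

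**Proof** The operator $G=X\otimes X+Y\otimes Y+Z\otimes Z$ is $1$ on symmetric vectors and $-3$ on antisymmetric ones. Let one copy of $G$ act on each pair of corresponding qubits of $\psi\otimes\psi$. This vector is fixed by swapping all $t$ pairs, so it has components only where an even number of pairs are antisymmetric. There the eigenvalue of $G^{\otimes t}$ is at least 1. Hence
$$\sum_b\langle\psi,b\psi\rangle^2=\langle\psi\otimes\psi,\,G^{\otimes t}(\psi\otimes\psi)\rangle\ge\|\psi\|^4 .$$
The lemma follows because the $\ell_1$ norm dominates the $\ell_2$ norm. ■

**Lemma 8** *There is an absolute constant $K$ with the following property. Given an integer $N\ge1$, a number $\Delta\ge1$ and a hypothesis with $d(C,\hat C)\le\Delta$, one can use at most $37N$ measured FIQs to produce a hypothesis $C'$ with*
$$\mathbb E\,d(C,C')\le Kk\sqrt{\Delta/N}.$$

**Proof** *Probes.* For $P,P'\ne\mathbf 1$, fix a unitary $V$ with $VPV^\dagger=P'$. One exists because $P$ and $P'$ have the same eigenvalues and multiplicities. To *probe* a gate with $(P,P')$, draw $R\in\mathcal P$ uniformly and inject $VR$. The *sign* of the probe is $+1$ if $R$ commutes with $P$ and $-1$ otherwise.

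For $Q\in\mathcal P$, the signed average of $RQR$ is $P$ if $Q=P$ and is zero otherwise. Thus the signed average of the injected channel is $T_{P,P'}$. This device also underlies character randomized benchmarking (Helsen et al., 2019).

*Neighborhoods.* Let $\Gamma_j$ consist of gate $j$ and its at most six *neighbors*, the gates sharing a wire with it. Each $\Gamma_j$ meets at most 36 other neighborhoods. So we can split the gates into at most 37 classes such that the neighborhoods within a class are disjoint. We run $N$ independent trials, of one query each, for every class $J$.

The wires with an end in $\Gamma_j$ are of three kinds. The six wires of $j$ are *core* wires. Any other such wire is *inner* if both its ends are in $\Gamma_j$, and is a *boundary* wire otherwise. There are $t_j\le30$ boundary wires. Put $c_0=3^{-30}$ and $\eta=c_0/(2\Delta)$.

*One trial.* Draw $x$ uniformly, and make each $j\in J$ *active* independently with probability $\eta$. Inject the identity at all gates outside the neighborhoods of the active gates. Independently for each active $j$, do the following.

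1. Label the core wires with a uniformly random visible pair $\pi$, the boundary wires with a uniformly random $b\in\{X,Y,Z\}^{t_j}$, and the inner wires with $Z$.
2. Probe every neighbor of $j$ with the labels on its wires.
3. Toss a fair coin. In *test mode* leave gate $j$ alone. In *calibration mode* probe it with $\pi$.

Step 2 is well defined. Only core wires can be labeled $I$. If all three incoming wires of a neighbor are core wires, they are the three outgoing wires of $j$, whose labels are not all $I$. The same holds with incoming and outgoing exchanged.

*The score.* Fix $j\in J$. Let $\xi$ record what the trial does at the gates outside $\Gamma_j$, together with the bits of $x$ on non-core input wires. It is independent of the choices made for $j$ and of the core input bits. Let $z$ be the part of the response $y$ on non-core output wires, and let $o$ be the number of core output wires.

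For $b\in\{I,X,Y,Z\}^{t_j}$, define $F(b,\xi,z)$ by modifying the right side of (1) as follows. Delete the factors of the gates in $\Gamma_j$ and the factors $\alpha$ of core wires. Fix the boundary labels to $b$, sum only over the labels of wires with no end in $\Gamma_j$, and multiply by $2^o$. Define $\hat F$ in the same way from $\hat C$. The learner can compute $f=\operatorname{sign}\hat F$, where $\operatorname{sign}0=1$.

When $j$ is active, its *score* is
$$W=\chi\cdot w\cdot f(b,\xi,z)\in\{\pm1\}.$$
Here $\chi$ is the product of the signs of the probes in $\Gamma_j$. The factor $w$ is the product of $\alpha_u(L)$ over the terminal core wires, where $u$ is the input or output bit of the wire and $L\in\{I,Z\}$ is its label.

Condition on $j$ being active and on $\pi$, $b$, $\xi$ and the mode. We compute the mean of $W$ from (1). Averaging with weight $\chi$ replaces the factor of each probed gate in $\Gamma_j$ by the indicator that $\lambda$ agrees with the chosen labels at that gate. This fixes $\lambda$ on all boundary wires, inner wires and nonterminal core wires. Next, for $L\in\{I,Z\}$ and any label $L'$,
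$$\sum_{u\in\{0,1\}}\alpha_u(L)\alpha_u(L')=2\cdot[L=L'].$$
So averaging over the core input bits and summing over the core output bits, with weight $w$, fixes $\lambda$ on the terminal core wires and contributes the factor $2^o$. The value $f(b,\xi,z)$ is constant throughout these operations. The conditional mean is therefore $\sum_z fF$ in calibration mode and $r_{A_j}(\pi)\sum_z fF$ in test mode.

Put $\kappa=\mathbb E_{b,\xi}\sum_z fF$, which does not depend on $\pi$. We have shown that
$$\mathbb E[W\mid\text{active, test},\,\pi]=\kappa\,r_{A_j}(\pi),\qquad \mathbb E[W\mid\text{active, calibration}]=\kappa.\tag{2}$$

*The scalar $\kappa$ is at least $c_0/2$.* If the target were $\hat C$, the calibration mean would be $\hat\kappa=\mathbb E_{b,\xi}\sum_z|\hat F(b,\xi,z)|$. We bound this first.

Fix $\xi$ and $z$, and remove $\Gamma_j$ from the queried hypothesis circuit. Contract the remaining gate matrices with the basis vectors on the non-core terminal wires, leaving one free index for each boundary wire. The result is a vector $\psi\in(\mathbb C^2)^{\otimes t_j}$. The sum defining $\hat F$ contracts this network together with its complex conjugate, using the Pauli basis on each wire. Hence
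$$\hat F(b,\xi,z)=a\,\langle\psi,\tilde b\psi\rangle,$$
where $a>0$ does not depend on $b$, and $\tilde b$ is $b$ transposed on the wires leaving $\Gamma_j$. Since $\tilde b=\pm b$, Lemma 7 gives
$$\mathbb E_b|\hat F(b,\xi,z)|\ge3^{-t_j}\hat F(I\cdots I,\xi,z).$$
By (1), $\hat F(I\cdots I,\xi,z)$ is the probability of $z$ when each gate of $\Gamma_j$ is replaced by the completely depolarizing channel $T_{\mathbf 1,\mathbf 1}$. These probabilities sum to 1, so $\hat\kappa\ge c_0$.

In a calibration trial for $j$, the only unreplaced gates are other members of $J$, and each of them is unreplaced with probability at most $\eta$. Since $|W|=1$, Lemma 6 gives
$$|\kappa-\hat\kappa|\le\eta\, d(C,\hat C)\le c_0/2 .$$
Thus $\kappa\ge c_0/2$.

*Estimation.* Let $v$ be the number of visible pairs at $j$. Let $U_\pi$ and $U_0$ be the averages over the $N$ trials of
$$\frac{2v}{\eta}\,W\cdot[\text{active, test},\,\pi]\qquad\text{and}\qquad\frac2\eta\,W\cdot[\text{active, calibration}].$$
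By (2), their means are $\kappa r_{A_j}(\pi)$ and $\kappa$. Their variances are at most $2v/(\eta N)=O(\Delta/N)$. Set $\tilde\kappa=\max(U_0,c_0/2)$ and $\tilde r(\pi)=U_\pi/\tilde\kappa$. Then $|\tilde\kappa-\kappa|\le|U_0-\kappa|$, and so
$$|\tilde r(\pi)-r_{A_j}(\pi)|\le\frac2{c_0}\Big(|U_\pi-\kappa r_{A_j}(\pi)|+|U_0-\kappa|\Big).$$
The right side has expectation $O(\sqrt{\Delta/N})$.

Choose $A'_j\in U(8)$ to minimize $\sum_{\pi\text{ visible}}|r_{A'_j}(\pi)-\tilde r(\pi)|$. As $A_j$ is a candidate, the new error at gate $j$ is at most $2\sum_\pi|\tilde r(\pi)-r_{A_j}(\pi)|$. Summing the expectations over all gates proves the lemma. ■

**Proof of Proposition 5** Start with the hypothesis whose gates are all the identity. Its error is at most $2\cdot63^2k\le2^\ell$, for an integer $\ell=O(\log k)$. For $s=\ell,\ell-1,\dots,1$, update the hypothesis by Lemma 8 with
$$\Delta=2^s,\qquad N_s=\lceil(24Kks^2)^2\,2^{-s}\rceil.$$
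Suppose the error is at most $2^s$ before round $s$. By Markov's inequality, it exceeds $2^{s-1}$ afterwards with probability at most $1/(12s^2)$. These probabilities sum to less than $1/6$, and $\sum_sN_s=O(k^2)$.

Apply the lemma once more with $\Delta=1$ and $N=\lceil(6Kk/\varepsilon)^2\rceil$. If the earlier rounds succeeded, the final error exceeds $\varepsilon$ with probability at most $1/6$. By Lemma 6, the result is $\varepsilon$-equivalent to $C$ with probability at least $2/3$. ■

### 2.3. The bound for measured FIQs is optimal

The proof uses Assouad's hypercube method (see Tsybakov, 2009).

**Proposition 9** *For $n,k\ge3$ and $\varepsilon\le1/32$, learning requires at least $(k-2)^2/(192\varepsilon)^2$ measured FIQs, even if the wiring is known.*

**Proof** Let $m=k-2$ and $\gamma=16\varepsilon/m$. For $s\in\{\pm1\}^m$, the circuit $C_s$ has all its gates on qubits $1,2,3$, in a known order. The first and last gates are the identity. The $j$th gate between them applies $e^{i\gamma s_jZ}$ to qubit 1.

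Suppose $s$ and $s'$ differ in $h$ positions. After possibly exchanging them, the set $L=\{j:s_j=1,\ s'_j=-1\}$ has size at least $h/2$. On input $0^n$, inject $H$ on qubit 1 at the first gate and the identity at the middle gates outside $L$. Use the last gate to measure qubit 1 in the eigenbasis of $Y$. Since $2\gamma|L|\le1$, the two response distributions are at distance $2\sin(2\gamma|L|)\ge\gamma h$. So if one hypothesis is $\varepsilon$-equivalent to both circuits, then $h\le2\varepsilon/\gamma=m/8$.

Given the learner's output, let $\hat s$ be any vector whose circuit is $\varepsilon$-equivalent to it, or an arbitrary vector if there is none. The expected Hamming distance from $\hat s$ to $s$ is at most $\frac23\cdot\frac m8+\frac m3=\frac{5m}{12}$.

Now let $s,s'$ differ in one position. On every query their final states are within $2\gamma$ in Euclidean norm. The response distributions $\mu,\mu'$ therefore have affinity $\sum_y\sqrt{\mu(y)\mu'(y)}\ge1-2\gamma^2$. By induction, the transcripts of $N$ adaptive queries have affinity at least $(1-2\gamma^2)^N$. Their total variation distance is thus at most
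$$\sqrt{1-(1-2\gamma^2)^{2N}}\le2\gamma\sqrt N.$$
For uniformly random $s$, each coordinate of $\hat s$ is then wrong with probability at least $(1-2\gamma\sqrt N)/2$. Comparing this with $5/12$ gives $\sqrt N\ge1/(12\gamma)=m/(192\varepsilon)$. ■

### 2.4. Constant-depth circuits need exponentially many measured VIQs

The upper bound in Theorem 1(d) is by exhaustive querying. Injecting $111$ at every gate, on input $0^n$, identifies the at most $3k$ qubits touched by gates. Ignoring the other qubits, there are at most $8^k9^k$ queries, each with at most $8^k$ outcomes. Repeat each query $O(8^k/\varepsilon^2)$ times. By Hoeffding's inequality and a union bound over queries and sets of outcomes, all empirical distributions are within $\varepsilon/2$ of the true ones with probability at least $2/3$. Output any circuit that touches the same qubits and fits all of them within $\varepsilon/2$.

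For the lower bound we let the learner inject bits into individual wires, while requiring equivalence only on ordinary VIQs. Since displaced qubits are not measured, an injection discards a qubit and replaces it by a basis state.

Our circuit is a ring of Bell pairs joined by Bell measurements, related to the "poor man's cat state" of Bene Watts et al. (2019). The Bell basis also appears in the test path counterexample of Kun and Reyzin (2015). Each site of our ring carries a lock, which destroys the interference around the ring unless the query injects at the correct one of two times.

Let $m=\lfloor k/7\rfloor$, $s\in\{0,1\}^m$ and $\varphi\in\mathbb R$. Write $\beta=\mathrm{CNOT}\,(H\otimes I)$, and let $\mathrm{CZ}$ be the controlled-$Z$ gate. For each site $t$, taken modulo $m$, the circuit $C_{s,\varphi}$ has qubits $p_t,q_t,g_t,h_t$ and seven gates:

1. $\beta$ on $(p_t,q_t)$, followed if $t=1$ by $\mathrm{diag}(1,e^{i\varphi})$ on $p_1$;
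2. $\mathrm{CZ}^{s_t}(H\otimes H)$ on $(g_t,h_t)$;
3. the identity on $h_t$;
4. $\mathrm{CZ}$ on $(g_t,h_t)$;
5. the identity on $h_t$;
6. one gate that applies $\mathrm{CZ}^{s_t}$ to $(g_t,h_t)$, then a CNOT from $p_t$ to $g_t$, then $\beta^{-1}$ to $(g_t,h_t)$;
7. $\beta^{-1}$ on $(q_t,p_{t+1})$.

Pad each gate to three legs with fresh qubits, and add $k-7m$ identity gates on fresh qubits. All of this fits in $3k$ qubits. Gates of the same type run in parallel, as do types 1 and 2, so the depth is six. The wiring does not depend on $s$ or $\varphi$.

**Lemma 10** *On any query $Q$, the response distribution of $C_{s,\varphi}$ has the form $\mu^Q+(\cos\varphi)D^Q_s$, where $\mu^Q$ depends on neither $s$ nor $\varphi$, and $D_s^Q$ does not depend on $\varphi$. Moreover:*

*(i) $|D^Q_s|\le\mu^Q$ pointwise;*

*(ii) for each $Q$, at most one $s$ has $D_s^Q\ne0$;*

*(iii) for each $s$, some ordinary VIQ $Q$ has $\|D^Q_s\|_1=1$.*

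**Proof** Injections on output wires or padding qubits only overwrite output bits with constants. This preserves the claimed form and properties (i) and (ii), so we may ignore them.

*The locks.* Fix a site and drop the index $t$ from its qubits. Call the wires of $g$ and $h$ between gates 2 and 4 *early*, and those between gates 4 and 6 *late*. The *guess* of $Q$ at this site is 0 if it injects an early wire, 1 if it injects a late wire but no early one, and undefined otherwise.

Let $\rho$ be the state of $(g,h)$ inside gate 6, just before the CNOT. It is a real matrix, and these qubits have not yet interacted with any others. Their two output bits specify a Bell projector $\Pi=\frac14(II\pm XX\pm YY\pm ZZ)$. The CNOT and the measurement multiply the $(u,u')$ matrix entry on qubit $p$ by the real number
$$M_t(u,u')=\operatorname{tr}\big(\Pi\,X_g^{u}\,\rho\,X_g^{u'}\big).$$
The diagonal entries of $M_t$ depend on $\rho$ only through the expectations of $XX$, $YY$ and $ZZ$. Each off-diagonal entry is a combination, with coefficients of modulus $1/4$, of the expectations of
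$$XI,\quad IX,\quad ZY,\quad YZ.\tag{3}$$
Write $|\pm\rangle$ for the eigenvectors of $X$. There are three cases.

- *Neither $g$ nor $h$ is injected.* Then $\rho$ is the pure state $\mathrm{CZ}|\pm\rangle|\pm\rangle$, with signs fixed by the input. It does not depend on $s_t$. Its nontrivial stabilizers are $\pm XZ$, $\pm ZX$ and $\pm YY$, so the expectations in (3) vanish.
- *Both are injected.* Then $\rho$ is a basis state determined by $Q$, and again the expectations in (3) vanish.
- *Exactly one is injected, possibly several times.* Just before the first injection, the pair is in a state $|\pm\rangle|\pm\rangle$ if the guess equals $s_t$, and is maximally entangled otherwise. The other qubit is accordingly left in a state $|\pm\rangle$ or in the state $I/2$. Later CZ gates apply only $I$ or $Z$ to it, and the injected qubit stays in a basis state. So $XX$, $YY$ and $ZZ$ have expectation zero. If the guess is wrong, the expectations in (3) also vanish. If it is right, one of them is $\pm1$ and the others vanish.

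In every case the diagonal of $M_t$ is independent of $s$, and its off-diagonal entries vanish unless the guess is $s_t$. If exactly one qubit is injected and the guess is right, all four entries have modulus $1/4$.

*The ring.* The gates of type 1 create a superposition indexed by $c\in\{0,1\}^m$, in which $p_t=c_t$ and $q_t$ is $c_t$ plus an input bit modulo 2. Expand the probability of a response as a sum over a ket index $c$ and a bra index $c'$. Each term has the form
$$e^{i\varphi(c_1-c_1')}\,R(c,c')\prod_tM_t(u_t,u'_t),$$
where $R$ is real and independent of $s$ and $\varphi$, and $u_t,u'_t$ are the ket and bra values of $p_t$ at gate 6.

Consider a nonzero term and let $\delta_t=c_t\oplus c'_t$. If $p_t$ or $q_t$ is injected, discarding it forces $\delta_t=0$. So, with or without injections, the ket and bra values of each of $p_t$ and $q_t$ differ by $\delta_t$ on entering the gates of type 7. The gate $\beta^{-1}$ writes the parity of its two inputs to an output bit, which must agree in ket and bra. Hence $\delta_t=\delta_{t+1}$ for all $t$, and $c'$ is either $c$ or its complement $\bar c$.

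The terms with $c'=c$ involve no $\varphi$ and only diagonal entries of the $M_t$. Let $\mu^Q$ be their sum. Each term with $c'=\bar c$ is $e^{\pm i\varphi}$ times a real number independent of $\varphi$. Taking real parts shows that these terms contribute $(\cos\varphi)D_s^Q$. They contain an off-diagonal entry of every $M_t$, so they vanish unless all $m$ guesses agree with $s$. This proves (ii). Nonnegativity of the probabilities at $\varphi=0$ and $\varphi=\pi$ proves (i).

For (iii), use input $0^n$. At site $t$, inject $000$ at gate 3 if $s_t=0$ and at gate 5 if $s_t=1$. Apart from padding, this injects only $h_t$, and every guess is right. The parities in any possible response determine $c$ up to complement. This leaves four terms of equal modulus, of which the two with $c'=\bar c$ are complex conjugates. Thus $|D_s^Q|=\mu^Q$ pointwise. Finally, $\mu^Q$ has total mass 1, because it is the response distribution at $\varphi=\pi/2$. ■

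**Proposition 11** *For $k\ge7$, $n\ge3k$ and $\varepsilon\le1/32$, learning the circuits $C_{s,\varphi}$ requires at least $2^{\lfloor k/7\rfloor}/(81\varepsilon^2)$ measured VIQs.*

**Proof** Run an $N$-query learner with responses drawn from $\mu^Q$. These are the responses of $C_{s,\pi/2}$ for every $s$. By Lemma 10(ii), there is an $s$ for which the expected number of queries with $D^Q_s\neq0$ is at most $N/2^m$.

Fix this $s$, and choose $\varphi$ with $\cos\varphi=3\varepsilon$. By (i), each such query satisfies
$$\mathrm{KL}\big(\mu^Q\,\big\|\,\mu^Q+3\varepsilon D_s^Q\big)\le\sum_{y:\,\mu^Q(y)>0}\frac{(3\varepsilon D^Q_s(y))^2}{\mu^Q(y)+3\varepsilon D_s^Q(y)}\le\frac{9\varepsilon^2}{1-3\varepsilon}\le18\varepsilon^2,$$
and all other queries have divergence zero. By the chain rule and Pinsker's inequality, the transcripts on $C_{s,\pi/2}$ and $C_{s,\varphi}$ are within total variation distance $3\varepsilon\sqrt{N/2^m}$.

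By (iii), the two circuits differ by $3\varepsilon$ on an ordinary VIQ, so no hypothesis is $\varepsilon$-equivalent to both. A successful learner therefore forces the distance between the transcripts to be at least $1/3$. This gives $N\ge2^m/(81\varepsilon^2)$ and completes the proof of Theorem 1. ■
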